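\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathbb{I}}

\title{Limits on the Pointwise Robustness of Correct Policies\\for Unstable Linear Plants}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A policy is $\eps$-robust at a state if no perturbation smaller than $\eps$ changes its action. This property is easy to verify for decision trees, and since a policy influences which states it visits, one might hope to train it to visit only robust ones. We show that this is impossible for a policy with discrete actions that keeps an unstable linear plant in a bounded set, starting from a uniformly random state in a box. The probability that a whole episode is robust decays exponentially, at an explicit rate that some plants attain. The long-run fraction of non-robust steps is $\Omega(\eps/\log m)$ for any policy with $m$ actions, and $\Omega(\min\{\eps,1/\log n\})$ for any tree with $n$ leaves, for small $\eps$ and with constants depending on the plant and the set. For the plant $s'=2s+a$ on $[-1,1]$, we construct trees that match the larger of these two bounds up to an absolute constant, for all $m,n\ge2$. On this plant a three-node tree is asymptotically optimal among trees with fewer than about $2^{1/\eps}$ leaves, and larger trees beat it.
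\end{abstract}

\section{Introduction}

Bastani, Pu, and Solar-Lezama~\cite{viper} extract decision tree policies from neural networks so that the policies can be verified. They check \emph{correctness}, meaning that the state stays in a safe set, for a toy version of Pong and for ten steps of a linearized cart-pole. On a different benchmark they check \emph{robustness}, meaning that the action is constant on an $L_\infty$ ball around a given state. Robustness along rollouts has since become a common measure of certified policies~\cite{sa,crop}. Its appeal is that if every step of an episode is $\eps$-robust, then no attack of size less than $\eps$ on the observations can alter the episode.

We ask how far these two guarantees can be combined. Every nonconstant policy has decision boundaries, but a policy also controls its own state distribution, so it might steer away from them. We show that instability prevents this. An unstable plant pulls apart any states that receive the same actions. To keep them safe, the policy must keep separating them with decision boundaries, and some states lie close to each boundary that it uses.

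The quantitative answer depends on the size of the policy. A small tree is non-robust on at least a fraction of order $\eps$ of its steps. A very large tree can do better by concentrating its decisions in rare steps at which it is extremely sensitive. Our contributions are as follows. The lower bounds assume an unstable linear plant, a safe set that is bounded along an unstable subspace, and a uniformly random initial state.
\begin{itemize}
\item For every policy with countably many actions, we bound the probability that an episode is safe and robust throughout (Theorem~\ref{thm:episode}). For correct policies we also prove a sum rule: making non-robust steps rare forces their robustness radii to be exponentially small (Theorem~\ref{thm:sum}). Both bounds are attained on simple plants (Theorem~\ref{thm:grid}).
\item We bound the fraction of non-robust steps from below, in terms of the number of actions for arbitrary policies, including neural networks (Theorem~\ref{thm:actions}), and in terms of the number of leaves for trees (Theorem~\ref{thm:leaves}).
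\item For scalar plants with integer gain, we find the optimal fraction for $n$-leaf trees up to a factor $1+o(1)$ as $\eps\to0$ (Theorem~\ref{thm:threshold}). For gain $2$, we find it up to a constant factor under joint limits on leaves and actions (Theorem~\ref{thm:law}).
\end{itemize}

\paragraph{Related work.}
Later work on tree policies improves the verification and repair of correctness~\cite{schilling,vespa}, while~\cite{sa,crop} certify the robustness of particular policies. We know of no earlier quantitative limit on robustness along trajectories that holds for all correct policies.

For classifiers, isoperimetry makes adversarial examples unavoidable under a fixed, well-behaved input distribution~\cite{fawzi,mahloujifar}, and robust interpolation can require large models~\cite{bubeck}. The qualitative fact that a nonconstant classifier cannot be robust everywhere is discussed in~\cite{izza}, and an information-theoretic tradeoff between capability and robustness appears in~\cite{tai}. In our setting the policy shapes the input distribution, which can be concentrated on tiny sets, so isoperimetry does not apply to it directly.

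Data-rate theorems bound the number of actions that an unstable plant requires~\cite{tatikonda}. Quantized feedback has been analyzed as an expanding map in~\cite{delchamps,fagnani}, and our grid trees are standard quantizers of this kind. For a fixed expanding map, the rate of escape through a small hole is well understood~\cite{keller}; we need bounds that are uniform over all maps that a policy can create. Our proofs borrow the volume argument by which porous sets lose dimension~\cite{mattila}, and the growth lemmas of hyperbolic dynamics~\cite{chernov}. Growth lemmas ordinarily bound the mass near discontinuities from above, and we use the same recursion to bound it from below. Our constructions use dead zones, as in event-triggered control~\cite{astrom}, and coverings by random translates~\cite{rogers}.

\section{Lower Bounds}

We first fix the model and then state four lower bounds. All proofs are in Appendix~\ref{sec:proofs}.

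\paragraph{Problem formulation.}
Consider the closed loop
\[
s_{t+1}=As_t+B\pi(s_t),\qquad s_t\in\mathbb{R}^d,
\]
where the policy $\pi$ is a Borel function taking countably many values. The initial state is uniform on a bounded box $S_0$ with nonempty interior. Given a Borel safe set $K$, we call $\pi$ \emph{correct} if every trajectory from $S_0$ lies in $K$ at all times $t\ge0$. A \emph{decision tree} thresholds one coordinate at each internal node and has a constant action at each leaf.

Let $B_\infty(s,r)$ be the open $L_\infty$ ball. The \emph{robustness radius} $\rho(s)$ is the supremum of the $r\ge0$ such that $\pi$ is constant on $B_\infty(s,r)$; this is the quantity computed in~\cite{viper}. The policy is \emph{$\eps$-robust} at $s$ if $\rho(s)\ge\eps$. The expected fraction of non-robust steps is
\[
p_T(\eps)=\frac1T\sum_{t=0}^{T-1}\Pr[\rho(s_t)<\eps].
\]

Throughout this section we assume that there are an $A$-invariant subspace $V$ of dimension $k\ge1$, a norm $\|\cdot\|\ge\|\cdot\|_\infty$ on $V$, and constants $\lambda>1$ and $R>0$ such that
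\begin{equation}\label{eq:unstable}
\|Av\|\ge\lambda\|v\|\quad(\forall v\in V),\qquad
\operatorname{diam}_{\|\cdot\|}\big(K\cap(s+V)\big)\le2R\quad(\forall s\in\mathbb{R}^d).
\end{equation}
This holds whenever $K$ is bounded and $A$ has an eigenvalue of modulus $\lambda>1$. For a real eigenvalue, take an eigenline with the $L_\infty$ norm. For a complex one, take an invariant plane with a Euclidean norm in which $A$ is a scaled rotation. We call each set $s+V$ a \emph{slice}. We write $U$ for the open unit ball of $V$, and $\vol$ for Lebesgue measure on slices, normalized so that $\vol(U)=1$. Logarithms without a base are natural.

\paragraph{Robust episodes.}
Our first two bounds are governed by the exponent
\[
\gamma(r)=k\log\frac{R+\lambda r}{R+r},
\]
which is asymptotic to $k(\lambda-1)r/R$ as $r\to0$. Call a Borel function $\omega:\mathbb{R}^d\to[0,1]$ \emph{$r$-admissible} if
\[
\sum_a\sup\{\omega(s)\mid s\in B_\infty(y,r),\ \pi(s)=a\}\le1\qquad(\forall y\in\mathbb{R}^d),
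\]
where $\sup\varnothing=0$. Both bounds follow from one inequality.

\begin{lemma}\label{lem:weight}
If $\omega$ is $r$-admissible, then for every slice $L$ and every $T$,
\[
\int_L\I[s_0,\dots,s_T\in K]\prod_{t=0}^{T-1}\omega(s_t)\,d\vol(s_0)\le(R+r)^ke^{-\gamma(r)T}.
\]
\end{lemma}

\begin{theorem}\label{thm:episode}
For every $\eps>0$ there is a constant $C$, independent of $\pi$ and $T$, such that
\[
\Pr\big[s_0,\dots,s_T\in K\text{ and $\pi$ is $\eps$-robust at }s_0,\dots,s_{T-1}\big]\le Ce^{-\gamma(\eps)T}.
\]
\end{theorem}

\paragraph{Policies with few actions.}
The next bound holds along almost every safe trajectory. It places no restriction on how the policy is represented.

\begin{theorem}\label{thm:actions}
Suppose that $\pi$ takes at most $m\ge2$ values, and let $\eps>0$. For almost every $s_0$ whose trajectory stays in $K$,
\[
\liminf_{T\to\infty}\frac{|\{t<T\mid\rho(s_t)<\eps\}|}{T}\ge\frac{\gamma(\eps/2)}{\log m}.
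\]
If $\pi$ is correct, the same bound holds for $\liminf_Tp_T(\eps)$.
\end{theorem}

\paragraph{A sum rule.}
With enough actions, $p_T(\eps)$ can be made arbitrarily small for large $T$ on some plants. The cost then appears at smaller radii.

\begin{theorem}\label{thm:sum}
Let $\pi$ be correct, let $0<\eps<R/\lambda$, and put $\beta=1-\big(\frac{R-\lambda\eps}{R-\eps}\big)^k$. Then for every $T\ge1$,
\begin{equation}\label{eq:sum}
\frac{p_T(\eps)}{\beta}+\sum_{j\ge1}p_T(\eps\lambda^{-j})\ge1-\frac cT,
\end{equation}
where $c$ depends only on $S_0$, $R$, and $\lambda$. In particular, if $p_T(r)\le\sigma r$ for all $r$ and $T$, then $\sigma\ge k(\lambda-1)/R$.
\end{theorem}

A visit with radius $\rho<\eps$ is counted by at most $\log_\lambda(\eps/\rho)$ terms of the series. Hence, if $T\ge4c$ and $p_T(\eps)\le\beta/2$, the geometric mean of the radius over the non-robust visits is at most $\eps\lambda^{-1/(4p_T(\eps))}$.

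\paragraph{Decision trees.}
To benefit from such small radii, a tree needs exponentially many leaves.

\begin{theorem}\label{thm:leaves}
Let $\pi$ be a correct decision tree with at most $n$ leaves; oblique splits are also allowed. For every $\eps>0$ and every $0<p\le(\lambda-1)\eps/R$,
\[
\liminf_{T\to\infty}p_T(\eps)\ge p\big(1-C_\lambda\,n\,\lambda^{-1/p}\big),
\qquad\text{where }C_\lambda=\frac{\lambda^{1+\lambda/(\lambda-1)}}{e\log\lambda}.
\]
\end{theorem}

\section{Matching Policies}

We now show that the bounds are tight on the plants
\begin{equation}\label{eq:plant}
s_{t+1}=\lambda s_t+a_t,\qquad S_0=K=[-1,1]^d.
\end{equation}
They satisfy~\eqref{eq:unstable} with $k=d$, $R=1$, and the $L_\infty$ norm.

\paragraph{Grid trees.}
A \emph{grid tree} divides a cube into equal subcubes and takes the action $-\lambda z$ on the subcube with center $z$. For $d=1$ and $\lambda=2$, halving $K$ gives a three-node tree, which we call the \emph{stump}.

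\begin{theorem}\label{thm:grid}
Consider the plant~\eqref{eq:plant}.
\begin{enumerate}
\item[(i)] If $\lambda(1+\eps)/(1+\lambda\eps)$ is an integer, there is a grid tree for which the probability in Theorem~\ref{thm:episode} is at least $e^{-\gamma(\eps)T}$ for all $T$. This tree keeps every trajectory in $(1+\lambda\eps)K$.
\item[(ii)] If $\lambda\ge2$ is an integer, there is a correct grid tree with $\lambda^d$ leaves and $p_T(r)\le d(\lambda-1)r$ for all $r$ and $T$. If also $d=1$ and $\eps<1/\lambda$, then $p_T(\eps)=(\lambda-1)\eps$ and the left side of~\eqref{eq:sum} equals $1$.
\end{enumerate}
\end{theorem}

\paragraph{Trees with many leaves.}
For $d=1$, let $p^*(\eps,m,n)$ be the infimum of $\limsup_Tp_T(\eps)$ over correct trees with at most $n$ leaves and at most $m$ distinct actions. The values of the actions may be chosen freely.

A large tree can let the state drift away from the origin, measure it once with great precision, and return it to within $O(1/n)$ of the origin. One non-robust step then buys about $\log_\lambda n$ robust ones. Asymptotically, no tree improves on the better of this strategy and the grid.

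\begin{theorem}\label{thm:threshold}
Fix an integer $\lambda\ge2$ and let $d=1$. As $\eps\to0$, uniformly in $n\ge\lambda$,
\[
p^*(\eps,\infty,n)=(1+o(1))\min\Big\{(\lambda-1)\eps,\ \frac1{\log_\lambda n}\Big\}.
\]
\end{theorem}

\paragraph{Trees with many leaves and few actions.}
The precise reset uses about as many actions as leaves. A tree with far fewer actions can instead look ahead. When the state is already close to a decision boundary, the tree reads many of its binary digits and selects an action that starts a long robust run. This strategy shows that Theorems~\ref{thm:actions} and~\ref{thm:leaves} together give the whole tradeoff for gain $2$.

\begin{theorem}\label{thm:law}
Let $\lambda=2$ and $d=1$. For all $0<\eps\le1/8$ and all integers $m,n\ge2$,
\[
p^*(\eps,m,n)=\Theta\left(\max\left\{\frac{\eps}{\log m},\ \min\Big\{\eps,\frac1{\log n}\Big\}\right\}\right),
\]
with absolute implied constants.
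\end{theorem}

\section{Examples}

\paragraph{The cost of improving on three nodes.}
Take $\lambda=2$, $d=1$, and $\eps=0.01$. The stump is non-robust on $1\%$ of its steps. Since $C_2<4.25$, Theorem~\ref{thm:leaves} shows that lowering this to $0.99\%$ takes more than $2^{91}$ leaves. The construction for Theorem~\ref{thm:threshold} does it with $2^{105}$ leaves.

\paragraph{Cart-pole.}
The cart-pole specification in~\cite{viper} asks that the pole angle stay in $[-y_0,y_0]$ forever. This safe set is unbounded, but~\eqref{eq:unstable} still holds for the linearized plant. Assume the usual constants~\cite{barto} and an Euler step of length $\Delta$. There is a real eigenvalue $\lambda>1$, and the largest coordinate of its eigenvector is the angular velocity. If that coordinate is scaled to $1$, the angle coordinate is $\Delta/(\lambda-1)$. Thus $k=1$ and $(\lambda-1)/R=\Delta/y_0$.

As $\eps\to0$, every correct tree with $2^{o(1/\eps)}$ leaves is therefore non-robust on a long-run fraction at least $(1-o(1))\eps\Delta/y_0$ of its steps. Every correct two-action policy, of any size or architecture, obeys the same bound divided by $2\log2$. We do not claim that these constants are tight for cart-pole.

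\paragraph{Comparison to safety under attack.}
Our bounds limit what pointwise robustness can certify, but they do not rule out safety under attack. For $\lambda=2$ and $d=1$, take the tree with thresholds $\pm1/3$ and actions $4/3$, $0$, $-4/3$ from left to right. If $|s_t|\le1$ and the observation is perturbed by at most $\eps\le1/6$, then $|s_{t+1}|\le2/3+2\eps\le1$. This tree withstands every such attack forever. Yet by Theorem~\ref{thm:episode}, checking robustness at each step certifies an exponentially small fraction of its long episodes.

\section{Conclusion}

For unstable linear plants, correctness forces a policy with discrete actions to approach its own decision boundaries. We have bounded how often this must happen, and shown on simple plants that the bounds cannot be improved. Two questions remain open. One is whether, for a general matrix $A$, the exponent $\gamma$ can be replaced by a sum over all unstable eigenvalues with no loss from changing the norm. The other is whether similar bounds hold for nonlinear plants, where our volume arguments would need to control distortion.

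\appendix
\section{Proofs}\label{sec:proofs}

We use three facts repeatedly. First, \eqref{eq:unstable} implies that $A$ is invertible on $V$ and that $AU\supseteq\lambda U$. Second, because $S_0$ is a box, there is a constant $c_0$ such that
\begin{equation}\label{eq:box}
\Pr[B_\infty(s_0,r)\not\subseteq S_0]\le c_0r\qquad(\forall r>0).
\end{equation}
Third, if $E$ is a Borel subset of a slice with diameter at most $2D$, where $D>0$, then
\begin{equation}\label{eq:bm}
\vol(E+\delta U)\ge(1+\delta/D)^k\vol(E)\qquad(\forall\delta>0).
\end{equation}
To prove~\eqref{eq:bm}, assume $E\neq\varnothing$ and recall the Brunn--Minkowski inequality~\cite{gardner}: $\vol(X+Y)^{1/k}\ge\vol(X)^{1/k}+\vol(Y)^{1/k}$ for nonempty bounded measurable sets with measurable sum. Since $\overline E-\overline E\subseteq2D\overline U$, it gives $\vol(E)^{1/k}\le D$. Applying it again,
\[
\vol(E+\delta U)^{1/k}\ge\vol(E)^{1/k}+\delta\ge(1+\delta/D)\vol(E)^{1/k}.
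\]

For a word $w$ of $t$ actions, let $\Phi_w$ be the affine map that sends an initial state to the state reached by playing $w$. Its linear part is $A^t$, so it maps each slice bijectively onto a slice and multiplies $\vol$ by $J^t$, where $J=|\det(A|_V)|$.

\subsection{Proof of Lemma~\ref{lem:weight}}

\begin{proof}
For a function $f\ge0$ on a slice, let $f^+(y)=\sup_{s\in y+rU}f(s)$ and
\[
N(f)=\int f^+\,d\vol=\int_0^\infty\vol\big(\{f>u\}+rU\big)\,du.
\]
For each word $w$ of length $t$, define $f_w$ on $\Phi_w(L)$ by
\[
f_w(\Phi_w(s_0))=\I[\text{the first $t$ actions are $w$, and }s_0,\dots,s_t\in K]\prod_{i<t}\omega(s_i).
\]
We track $\sum_wN(f_w)$ through one decision and one transition.

For the decision, let $g_{wa}(s)=f_w(s)\,\omega(s)\,\I[\pi(s)=a]$. Since $y+rU\subseteq B_\infty(y,r)$, admissibility gives $\sum_ag_{wa}^+(y)\le f_w^+(y)$ for every $y$. Therefore
\begin{equation}\label{eq:decide}
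\sum_aN(g_{wa})\le N(f_w).
\end{equation}

For the transition, note that $f_{wa}(As+Ba)=g_{wa}(s)\,\I[As+Ba\in K]$. Fix $u>0$, and let $F=\{f_{wa}>u\}$ and $G=\{g_{wa}>u\}$. Then $F\subseteq K$ and $F\subseteq AG+Ba$, so $F+\lambda rU\subseteq A(G+rU)+Ba$. The set $F+rU$ has diameter at most $2(R+r)$. By~\eqref{eq:bm} with $\delta=(\lambda-1)r$,
\[
J\vol(G+rU)\ge\vol(F+\lambda rU)\ge\Big(1+\frac{(\lambda-1)r}{R+r}\Big)^k\vol(F+rU)=e^{\gamma(r)}\vol(F+rU).
\]
Integrating over $u$ gives $N(f_{wa})\le Je^{-\gamma(r)}N(g_{wa})$.

For the empty word, $N(f_\varnothing)=\vol((K\cap L)+rU)\le(R+r)^k$, since this set has diameter at most $2(R+r)$. Combining the last two estimates with~\eqref{eq:decide} and inducting,
\[
\sum_{|w|=T}N(f_w)\le J^Te^{-\gamma(r)T}(R+r)^k.
\]
The integral in the lemma equals $J^{-T}\sum_{|w|=T}\int f_w$, and $\int f_w\le N(f_w)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:episode}}

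\begin{proof}
Let $\omega(s)=\I[\rho(s)\ge\eps]$, which is the indicator of a closed set. If $s\in B_\infty(y,\eps)$ and $\omega(s)=1$, then $\pi(s)=\pi(y)$. At most one action therefore contributes to the sum defining admissibility, so $\omega$ is $\eps$-admissible. Apply Lemma~\ref{lem:weight} and integrate over the slices that meet $S_0$, which form a bounded subset of $\mathbb{R}^d/V$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:actions}}

\begin{proof}
Let $\omega(s)=1$ if $\rho(s)\ge\eps$, and $\omega(s)=1/m$ otherwise. We check that $\omega$ is $(\eps/2)$-admissible. If $\pi$ is constant on $B_\infty(y,\eps/2)$, only one action contributes. If not, then every $s$ in this ball is non-robust, because $B_\infty(s,\eps)$ contains the ball. In that case each of at most $m$ actions contributes at most $1/m$.

Let $Z_T=|\{t<T\mid\rho(s_t)<\eps\}|$, so that $\prod_{t<T}\omega(s_t)=m^{-Z_T}$. For every $\delta>0$ and every slice $L$, Lemma~\ref{lem:weight} and Markov's inequality give
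\[
\vol\big\{s_0\in L\mid s_0,\dots,s_T\in K,\ Z_T\log m\le(\gamma(\eps/2)-\delta)T\big\}\le(R+\eps/2)^ke^{-\delta T}.
\]
This is summable in $T$. The Borel--Cantelli lemma, applied for a sequence $\delta\to0$, proves the first claim on each slice, and Fubini's theorem proves it on $\mathbb{R}^d$. The second claim follows from Fatou's lemma.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:sum}}

\begin{proof}
Condition on the slice $L$ containing $s_0$ and on the word $w$ of the first $t$ actions. Then $s_t$ is uniform on
\[
G=\Phi_w\big(\{s\in S_0\cap L\mid\text{the first $t$ actions from $s$ are $w$}\}\big),
\]
and $G\subseteq K$ by correctness. Let $G_r=\{s\mid s+rU\subseteq G\}$, and let $F_t(r)$ be the unconditional probability that $s_t\notin G_r$. By~\eqref{eq:box}, $F_0(r)\le c_0r$.

If $s_t\in G_r$ and $\rho(s_t)\ge r$, then all of $s_t+rU$ receives the same action, and its image contains $s_{t+1}+\lambda rU$. Hence
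\begin{equation}\label{eq:growth}
F_{t+1}(\lambda r)\le F_t(r)+\Pr[\rho(s_t)<r].
\end{equation}

Next, $G_{\lambda\eps}$ has diameter at most $2(R-\lambda\eps)$, and $G_{\lambda\eps}+(\lambda-1)\eps U\subseteq G_\eps$. By~\eqref{eq:bm}, $\vol(G_{\lambda\eps})\le(1-\beta)\vol(G_\eps)$. Averaging over $L$ and $w$, and then using~\eqref{eq:growth}, gives for $t\ge1$
\[
\beta\big(1-F_t(\eps)\big)\le F_t(\lambda\eps)-F_t(\eps)\le F_{t-1}(\eps)-F_t(\eps)+\Pr[\rho(s_{t-1})<\eps].
\]
Summing over $t=1,\dots,T$ yields
\begin{equation}\label{eq:fat}
T-\sum_{t=1}^TF_t(\eps)\le\frac{Tp_T(\eps)+c_0\eps}{\beta}.
\end{equation}
On the other hand, iterating~\eqref{eq:growth} gives $F_t(\eps)\le c_0\eps\lambda^{-t}+\sum_{j=1}^t\Pr[\rho(s_{t-j})<\eps\lambda^{-j}]$, so
\begin{equation}\label{eq:thin}
\sum_{t=1}^TF_t(\eps)\le\frac{c_0\eps}{\lambda-1}+T\sum_{j\ge1}p_T(\eps\lambda^{-j}).
\end{equation}
Add~\eqref{eq:fat} and~\eqref{eq:thin}. Since $\beta\ge(\lambda-1)\eps/(R-\eps)$, we obtain~\eqref{eq:sum} with $c=c_0R/(\lambda-1)$.

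Finally, suppose $p_T(r)\le\sigma r$ for all $r$ and $T$. Letting $T\to\infty$ gives $\sigma\eps/\beta+\sigma\eps/(\lambda-1)\ge1$. Now let $\eps\to0$ and use $\beta/\eps\to k(\lambda-1)/R$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:leaves}}

\begin{proof}
We follow a segment of states and assign a potential to its length. All lengths are measured in the norm of $V$.

\emph{Segments.} Fix a nonzero $v\in V$, and let $I_0$ be the chord of $S_0$ through $s_0$ parallel to $v$. Given a segment $I_t$, call an interior point a \emph{cut} if the restriction of $\pi$ to $I_t$ is not locally constant there. The leaf regions are convex, so the cuts divide $I_t$ into at most $n$ open \emph{pieces}, and $\pi$ is constant on each. Let $I_{t+1}$ be the image under the closed loop of the piece containing $s_t$, which exists almost surely. Conditionally on $I_0$ and the pieces chosen before time $t$, the state $s_t$ is uniform on $I_t$. By correctness $I_t\subseteq K$, so its length $\ell_t$ is at most $2R$.

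\emph{The potential.} Let $\psi$ be the piecewise linear function on $[1,\infty)$ that interpolates $p\log_\lambda u$ at $u=1,\lambda,\lambda^2,\dots$. It is nonnegative, increasing, and concave, and $\psi(\lambda u)=\psi(u)+p$. Put $\varphi(\ell)=\psi(2R/\ell)$.

Fix $\ell\le2R$, choose $j$ with $\lambda^j\le2R/\ell<\lambda^{j+1}$, and let $\kappa=2Rp/(\lambda^j(\lambda-1))$. Then $\kappa\le2\eps$ and $\kappa/\ell\le p\lambda/(\lambda-1)$. For $0<\ell'\le\ell$, concavity and the scaling identity give, respectively,
\begin{align}
\varphi(\ell')-\varphi(\ell)&\le\kappa\,(1/\ell'-1/\ell),\label{eq:long}\\
\varphi(\ell')-\varphi(\ell)&\le p\,\big(1+\log_\lambda(\ell/\ell')\big).\label{eq:short}
\end{align}

\emph{One step.} Condition on the past, and let $\ell=\ell_t$. Call a piece \emph{short} if its length is less than $\eps$ times the number of its endpoints that are cuts, and \emph{long} otherwise. Let $x\ell$ be the total length of the short pieces, and let $M$ be the number of long pieces.

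Every point at distance less than $\eps$ from a cut is non-robust. Thus short pieces are entirely non-robust, and each long piece contains non-robust length at least $\eps$ for each endpoint that is a cut. Only the two ends of $I_t$ are not cuts, so the conditional probability $q$ that $s_t$ is non-robust satisfies
\begin{equation}\label{eq:cost}
q\ge x+\frac{2\eps}{\ell}\max\{M-1,0\}.
\end{equation}

Write $l_i$ for the lengths of the pieces. By~\eqref{eq:long},
\[
\sum_{i\text{ long}}\frac{l_i}{\ell}\big(\varphi(l_i)-\varphi(\ell)\big)\le\frac{\kappa}{\ell}(M-1+x)\le\frac{2\eps}{\ell}\max\{M-1,0\}+\frac{p\lambda x}{\lambda-1}.
\]
By~\eqref{eq:short} and Jensen's inequality, since there are at most $n$ short pieces,
\[
\sum_{i\text{ short}}\frac{l_i}{\ell}\big(\varphi(l_i)-\varphi(\ell)\big)\le px\big(1+\log_\lambda(n/x)\big),
\]
where the right side is $0$ if $x=0$. Put $y=n\lambda^{1+\lambda/(\lambda-1)-1/p}$. Adding these bounds, and using~\eqref{eq:cost} and $x\log(y/x)\le y/e$,
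\[
\sum_i\frac{l_i}{\ell}\varphi(l_i)-\varphi(\ell)\le q+px\log_\lambda(y/x)\le q+pC_\lambda n\lambda^{-1/p}.
\]
If $s_t$ lies in piece $i$, then $\lambda l_i\le\ell_{t+1}\le2R$, so $\varphi(\ell_{t+1})\le\varphi(l_i)-p$. Therefore
\[
\E[\varphi(\ell_{t+1})]\le\E[\varphi(\ell_t)]+\Pr[\rho(s_t)<\eps]-p\big(1-C_\lambda n\lambda^{-1/p}\big).
\]

\emph{Summation.} By~\eqref{eq:box}, $\Pr[\ell_0<r]\le c_0r$. Since $\varphi(\ell)\le p\log_\lambda(2R/\ell)$, it follows that $\E[\varphi(\ell_0)]$ is finite. Sum the last display over $t<T$, use $\varphi\ge0$, divide by $T$, and let $T\to\infty$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:grid}}

\begin{proof}
(i) Let $q=\lambda(1+\eps)/(1+\lambda\eps)$. Then $q^d$ cubes of side $2/\lambda+2\eps$ tile $(1+\eps)K$. Extend this grid to cover $(1+\lambda\eps)K$. The grid tree maps every cell into $(1+\lambda\eps)K$, so this box is invariant.

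Call the concentric cube of side $2/\lambda$ in a cell its \emph{core}. The policy is $\eps$-robust on each core. The $q^d$ original cores lie in $K$, and each is mapped affinely onto $K$. Hence $s_0,\dots,s_{T-1}$ all lie in these cores with probability $(q/\lambda)^{dT}=e^{-\gamma(\eps)T}$, and in that case $s_T\in K$.

(ii) Divide $K$ into $\lambda^d$ equal cubes. Up to boundaries, each is mapped affinely onto $K$, so the tree is correct and every $s_t$ is uniform on $K$. Each coordinate has $\lambda-1$ thresholds, and lies within $r$ of a given one with probability at most $r$. A union bound gives $p_T(r)\le d(\lambda-1)r$, with equality when $d=1$ and $r<1/\lambda$. For $d=1$ we have $\beta=(\lambda-1)\eps/(1-\eps)$, so the left side of~\eqref{eq:sum} is $(1-\eps)+\eps=1$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:threshold}}

\begin{proof}
Let $M=\max\{1/((\lambda-1)\eps),\log_\lambda n\}$, which tends to infinity uniformly in $n$. Theorem~\ref{thm:leaves} with $p=1/(M+\sqrt M)$ gives
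\[
p^*(\eps,\infty,n)\ge\frac{1-C_\lambda\lambda^{-\sqrt M}}{M+\sqrt M}=\frac{1-o(1)}M.
\]

If $M=1/((\lambda-1)\eps)$, the matching upper bound is Theorem~\ref{thm:grid}(ii). Otherwise $M=\log_\lambda n$. Put $\theta=1-1/\lambda$, $N=\lfloor(n-1)/2\rfloor$, and $h=\lfloor\log_\lambda(N/3)\rfloor$. For small $\eps$ we have $\lambda\eps\le\theta/2$ and $h\ge1$. The interval $H=(1/\lambda,1-\lambda\eps]$ then has length at least $\theta/2$.

Take the action $0$ on the \emph{dead zone} $[-1/\lambda,1/\lambda]$. Divide the rest of $K$ into $2N$ intervals of length $\theta/N$. The image of each has length $\lambda\theta/N\le\lambda^{1-h}\theta/3$, so we can choose its action to map it into $\lambda^{1-h}H$. This tree is correct and has at most $n$ leaves.

After a step outside the dead zone, the next $h-1$ states lie in $\lambda^{1-h}H,\dots,\lambda^{-1}H$. These sets are contained in $(0,1/\lambda-\eps]$, where the tree is $\eps$-robust. The following state lies in $H$, which is again outside the dead zone. Before the first exit from the dead zone, at most one step is non-robust, because $|s|>1/\lambda-\eps$ implies $|\lambda s|>1/\lambda$. Hence $p_T(\eps)\le1/h+2/T$, and $h=M-O(1)$.
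\end{proof}

\subsection{Proof of Theorem~\ref{thm:law}}

\begin{proof}
For the lower bound, Theorem~\ref{thm:actions} gives $\Omega(\eps/\log m)$. Theorem~\ref{thm:leaves} with $p=\min\{\eps,1/(\log_2n+4)\}$ gives at least $p(1-C_2/16)\ge p/2$.

For the upper bound, choose $\eta=2^{-j}\in[\eps/2,\eps)$, so that $j\ge4$, and let
\[
D=\min\Big\{\Big\lfloor\frac{\log_2m}{32\eta}\Big\rfloor,\ \lfloor\log_2n\rfloor-1\Big\}.
\]
If $D<2/\eta$, then $\log m=O(1)$ or $\log n=O(1/\eps)$. The claimed bound is then of order $\eps$, and the stump attains it. So assume $D\ge2/\eta$. Then $D>j$, $m\ge2^{64}$, and $1/\log_2n\le\eps$, and it suffices to construct a tree with $\limsup_Tp_T(\eps)=O(1/D)$.

\emph{Coordinates.} Write $x=(s+1)/2=0.b_1b_2\ldots$ in binary. The plant doubles $x$ and adds a constant chosen by the policy. Under the stump, $x\mapsto2x\bmod1$, which deletes the first digit. (The endpoint $x=1$ is fixed, and we ignore it.) Define
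\begin{align*}
\mathcal G&=[\tfrac12-\eta,\tfrac12+\eta)=\{b_1\ne b_2=\dots=b_j\},\\
\mathcal N&=[\tfrac12-2\eta,\tfrac12+2\eta)=\{b_1\ne b_2=\dots=b_{j-1}\}.
\end{align*}
A policy that agrees with the stump outside $\mathcal G$ is $\eps$-robust outside $\mathcal N$, since distance $\eta$ in $x$ is distance $2\eta\ge\eps$ in $s$. It remains to make visits to $\mathcal N$ rare.

\emph{Targets.} Let $\mathcal S$ be the set of $x$ whose first $D$ digits end in $10$ and contain no run of $j-2$ equal digits. Starting from $\mathcal S$, the doubling map avoids $\mathcal N$ at times $0,\dots,D-3$. Indeed, a visit at time $t$ requires $b_{t+2}=\dots=b_{t+j-1}$, and this block either lies within the first $D$ digits or contains the unequal digits $b_{D-1}$ and $b_D$.

For uniform $x$, the differences $b_i\oplus b_{i+1}$ with $i\le D-2$ are independent fair bits, and they are independent of $(b_{D-1},b_D)$. The run condition says that none of at most $D$ windows of $j-3$ differences is all zero. Increasing events in independent bits are positively correlated~\cite{harris}, so the measure $\sigma$ of $\mathcal S$ satisfies
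\[
\sigma\ge\tfrac14(1-8\eta)^D\ge\tfrac14\,2^{-16\eta D}\ge\frac1{4\sqrt m}.
\]

\emph{The tree.} Let $q=\lfloor(m-2)/2\rfloor$, and take offsets $c_1,\dots,c_q\in[0,1)$ that are multiples of $2^{-D}$. Call $x\in\mathcal G$ \emph{good} if $2x+c_i\bmod1$ lies in $\mathcal S$ for some $i$, and \emph{bad} otherwise. At a good state, the policy moves to $2x+c_i\bmod1$ for the least such $i$. Everywhere else it follows the stump.

This policy is correct. It depends only on the first $D+1$ digits, so it is a tree with at most $2^{D+1}\le n$ leaves. The interval $2\mathcal G+c_i$ has length less than $1$, so each offset needs at most two actions to implement the reduction modulo $1$. There are thus at most $2+2q\le m$ actions.

\emph{Choosing the offsets.} Let $x$ be uniform on $\mathcal G$, and let $Y(x)$ count the visits to $\mathcal N$ at times $1,\dots,D$ under the doubling map. A visit at a time $1\le t\le j-2$ is impossible, and a visit at any later time has probability $4\eta$. Hence $\E[Y]\le4\eta D$. If the offsets are independent and uniform, each fixed $x$ is bad with probability $(1-\sigma)^q$. Some choice of offsets therefore satisfies
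\begin{equation}\label{eq:offsets}
\E\big[(1+Y)\,\I[x\text{ is bad}]\big]\le\Big(1+\frac{\log_2m}8\Big)e^{-q/(4\sqrt m)}\le\frac12,
\end{equation}
where we used $m\ge2^{64}$. Fix such a choice.

\emph{Reaching a good state.} Start from a uniform $x\in[0,1)$. Until its first good state, the trajectory follows the doubling map. We claim that the expected number of visits to $\mathcal N$, up to and including that state, is at most $5$.

Reveal the digits in order. A visit to $\mathcal N$ at time $t$ is determined by the digits up to $b_{t+j-1}$, and the next digit makes it a visit to $\mathcal G$ with probability $1/2$. The expected number of visits to $\mathcal N$ up to and including the first visit to $\mathcal G$ is therefore $2$. The state at that visit is uniform on $\mathcal G$: its two possible prefixes of length $j$ are equally likely, by complementing all digits, and its later digits are unrevealed.

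If this state is bad, charge the $Y$ visits in the next $D$ steps of the doubling map, ignoring any good states among them. After $D+1$ steps the state is uniform and independent of the digits that determined badness, so the argument restarts. By~\eqref{eq:offsets}, each round has expected cost at most $2+1/2$, and is followed by another round with probability at most $1/2$. This proves the claim.

\emph{Cycles.} When the trajectory reaches a good state, the policy has not yet inspected any digit of that state beyond the first $D+1$, and adding $c_i$ leaves those later digits unchanged. The next $D-2$ states avoid $\mathcal N$. The state after them consists of $10$ followed by uninspected digits, so it is uniform on $[1/2,3/4)$. Start a new cycle there.

This starting distribution has density at most $4$, so each cycle contains at most $20$ visits to $\mathcal N$ in expectation. Each cycle lasts at least $D-1$ steps, so at most $T/(D-1)+1$ cycles begin before time $T$. Hence $\limsup_Tp_T(\eps)\le20/(D-1)$, as required.
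\end{proof}

\end{document}
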